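# Sharp moduli of continuity for the regularity of minimizers in the one-dimensional Calculus of Variations

Claude

*Autonomous unpublished manuscript*

**MSC:** 49N60, 49K05, 26D10

**Keywords:** Regularity of minimizers; Tonelli's partial regularity; Du Bois-Reymond condition; Dini condition; Nonsmooth analysis

**Abstract.** We study the basic problem of the Calculus of Variations for a nonnegative, Borel, locally bounded, superlinear Lagrangian. We suppose that it has locally a modulus of continuity $\omega$ in time, and a first order upper expansion with modulus $\kappa$ along the rays of the velocity space. Alternatively, for unconstrained problems, it has the modulus $\omega$ in the state and such an expansion in all directions. We require neither convexity nor continuity in the remaining variable. We determine exactly the pairs of concave moduli $(\kappa,\omega)$ for which all minimizers of all such Lagrangians are locally Lipschitz on an open set of full measure. Under standard $p$-growth of the Lagrangian and of these local bounds, the same pairs are exactly those for which all minimizers are Lipschitz. For $\kappa(\theta)=\theta$ the condition is $\int_0\sqrt{\omega(t)}\,dt/t<+\infty$. For constant $\kappa$ it is that $\omega$ be Lipschitz. For every pair that fails the condition we construct a uniformly convex Lagrangian with quadratic growth whose minimizer is Lipschitz on no interval.

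## 1. Introduction

Let $y_*$ minimize
$$F(y)=\int_a^b\Lambda(s,y(s),y'(s))\,ds$$
among the absolutely continuous arcs with given end points. Tonelli [20] proved that, if $\Lambda$ is smooth, superlinear and has a positive second derivative in the velocity, then $y_*$ is regular outside a closed null set. This set may be nonempty [2]. How much continuity of $\Lambda$ is needed for such conclusions has been studied along two routes.

The first route goes through the Euler–Lagrange equation. Clarke and Vinter [6] proved partial regularity for convex Lagrangians that are measurable in time and locally Lipschitz in the other variables; see also [7,10]. Sychev [19] treated Hölder continuous Lagrangians under an ellipticity assumption, and further conditions on the joint continuity and the ellipticity appear in [15,16]. On the other side, Gratwick and Preiss [14] and Gratwick [13] showed that continuity alone is not enough, even for $\Lambda=v^2+V(s,y)$. To our knowledge, the threshold between these results was not known.

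The second route goes through the Du Bois-Reymond (DBR) condition, which controls the quantity
$$P=\Lambda-v\cdot\nabla_v\Lambda \tag{1.1}$$
along $y_*$. It gives Lipschitz minimizers for autonomous Lagrangians [1,6], even merely Borel ones [8]. Bettiol and Mariconda [4,5] extended this to Borel Lagrangians under a Lipschitz condition in time, Condition (S). Dependence on time of bounded variation is treated in [18].

Bettiol, De Marco and Mariconda [3] study the nonsmooth version of (1.1), the *DBR type subgradient*, along arbitrary arcs. They use it to exclude the Lavrentiev phenomenon under the weaker Condition (S$^+$), which allows Hölder dependence on time (see also [17]). This raises the question from which the present paper starts: does a minimizer remain regular, and does $P$ remain bounded along it, when the dependence on time is less than Lipschitz?

The answer depends on two moduli: the modulus $\omega$ of $\Lambda$ in time, and the modulus $\kappa$ of its derivative along the rays $r\mapsto rv$. Say that $(\kappa,\omega)$ satisfies Condition (D) if there are $r_k\downarrow0$ and $\theta_k\in\,]0,1]$ with
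$$\sum_k\Big(\kappa(\theta_k)+r_k\,\frac{\omega(\theta_kr_{k+1})}{\theta_kr_{k+1}}\Big)<+\infty. \tag{1.2}$$
For nonnegative, Borel, locally bounded, superlinear Lagrangians and concave moduli we prove the following.

- If (D) holds or $\omega$ is Lipschitz, every minimizer is locally Lipschitz on an open set of full measure. Under (D), $P$ is continuous along the minimizer on that set. If $\Lambda$ and its local bounds have standard $p$-growth, the minimizer is Lipschitz on $[a,b]$ (Theorem 4.1). No convexity and no continuity in the state are assumed, and arbitrary state constraints are allowed.
- For unconstrained problems, the same holds with the roles of time and state exchanged. The expansion is then required in all directions, and the momentum takes the place of $P$.
- For every other pair $(\kappa,\omega)$, each of the two classes contains a uniformly convex Lagrangian with quadratic growth whose minimizer is Lipschitz on no interval (Theorem 5.1).

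Two cases deserve mention. For $\Lambda=v^2+V(s,y)$ with $V$ bounded, the modulus $\omega$ in *either* variable gives Lipschitz minimizers when $\int_0\sqrt{\omega(t)}\,dt/t<+\infty$. When the integral diverges, partial regularity can fail although $V$ has the modulus $\omega$ in *both* variables. Secondly, for Lagrangians that are only radially convex, as in [3], no modulus weaker than Lipschitz gives even partial regularity.

Several ideas come from earlier work. Slowing an arc down where it is fast, and recovering the time elsewhere, is the device behind [1,8]. A Dini condition on the square root of a modulus is familiar for almost minimizers [9], and the exponent $\gamma/(2-\gamma)$ of Remark 4.4 is familiar from [12]. The loss of the Lipschitz estimate for nondifferentiable integrands is studied in [11]. Forcing a prescribed arc to be a minimizer, by a potential that vanishes on its graph, is the method of [13,14]. What is new here is to read (1.2) as the length of a path across scales. A path of finite length gives an iteration that proves regularity. If there is none, the distance function of the path problem gives a Hardy type inequality, and this produces the counterexample.

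Section 2 contains the assumptions. Section 3 studies Condition (D). Section 4 proves the regularity theorem, and Section 5 its optimality.

## 2. Notation and assumptions

### 2.1. Notation

We write $|A|$ for the Lebesgue measure of $A\subseteq\mathbb R$. Intervals are closed and nondegenerate.

A *modulus* is a concave, nondecreasing function from $]0,+\infty[$ to $]0,+\infty[$, extended by $0$ at $0$. If $\kappa$ is a modulus, then $\kappa(t)/t$ is nonincreasing, $\kappa$ is subadditive, and $\kappa(\lambda t)\le\lambda\kappa(t)$ for $\lambda\ge1$. We use these facts without mention.

Throughout, $\kappa$ and $\omega$ are moduli with $\omega(0^+)=0$. We allow $\kappa(0^+)>0$. We call $\omega$ *Lipschitz* if $\omega(t)/t$ is bounded.

### 2.2. Basic assumptions

An absolutely continuous arc $y:[a,b]\to\mathbb R^n$ is *admissible* if it has the prescribed end points, takes its values in $\Delta$, and $y'\in\mathcal V$ a.e. A *minimizer* is an admissible arc at which $F$ is finite and least.

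**Basic Assumptions.**

(A1) $\Delta\subseteq\mathbb R^n$ is a Borel set, $\mathcal V\subseteq\mathbb R^n$ is a Borel cone, and $\Lambda:[a,b]\times\Delta\times\mathcal V\to[0,+\infty[$ is Borel.

(A2) For each compact $\mathcal K\subseteq\Delta$ there are a function $\Theta$ with $\Theta(t)/t\to+\infty$, and constants $C_K$, nondecreasing in $K\ge1$, such that for $y\in\mathcal K$
$$\Lambda(s,y,v)\ge\Theta(|v|),\qquad \Lambda(s,y,v)\le C_K\quad\text{if }|v|\le K .$$

### 2.3. Continuity in one variable

In the next two conditions the inequalities are required for every compact $\mathcal K\subseteq\Delta$ and every $K\ge1$, for all $s,s'\in[a,b]$, $y,z\in\mathcal K$ and $v\in\mathcal V$ with $|v|\le K$. The constants $C_K$ are those of (A2), enlarged if necessary.

**Condition (T).**

(T1) $|\Lambda(s',y,v)-\Lambda(s,y,v)|\le C_K\,\omega(|s'-s|)$.

(T2) There is a real Borel function $P(s,y,v)$ such that $|P|\le C_K$ and, for $|\mu-1|\le\frac12$,
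$$\Lambda\Big(s,y,\frac v\mu\Big)\mu-\Lambda(s,y,v)\le P(s,y,v)(\mu-1)+C_K|\mu-1|\,\kappa(|\mu-1|).$$

**Condition (Y).** We have $\Delta=\mathcal V=\mathbb R^n$, and:

(Y1) $|\Lambda(s,z,v)-\Lambda(s,y,v)|\le C_K\,\omega(|z-y|)$.

(Y2) There is a Borel function $Q(s,y,v)\in\mathbb R^n$ such that $K|Q|\le C_K$ and, for $|w|\le1$,
$$\Lambda(s,y,v+Kw)-\Lambda(s,y,v)\le K\,Q(s,y,v)\cdot w+C_K|w|\,\kappa(|w|).$$

The following condition is used only for regularity on the whole interval.

**Condition (G$_p$).** Here $p>1$, and for each $\mathcal K$ there is $c\ge1$ such that one can take $\Theta(t)=t^p/c-c$ and $C_K=cK^p$ in (A2) and in (T), respectively (Y).

**Remark 2.1.**

1. If $\nabla_v\Lambda$ is locally bounded and has the modulus $\kappa$ in $v$, locally uniformly, then (T2) holds with $P$ as in (1.1), and (Y2) holds with $Q=\nabla_v\Lambda$.
2. If $\Lambda$ is radially convex, then $\mu\mapsto\Lambda(s,y,v/\mu)\mu$ is convex, and by (A2) it is locally uniformly Lipschitz on $[\frac12,\frac32]$. So (T2) holds with $\kappa\equiv1$, and $P$ can be taken to be the DBR type subgradient of [3, Definition 2.4].

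## 3. Regular pairs of moduli

### 3.1. Condition (D)

**Definition 3.1.** The pair $(\kappa,\omega)$ satisfies **Condition (D)** if there are a strictly decreasing sequence $r_k\to0$ and numbers $\theta_k\in\,]0,1]$ such that $\sum_kd_k<+\infty$, where
$$d_k:=\kappa(\theta_k)+r_k\frac{\omega(t_k)}{t_k},\qquad t_k:=\theta_kr_{k+1}. \tag{3.1}$$
The pair is **regular** if it satisfies (D) or if $\omega$ is Lipschitz.

Note that (D) forces $\kappa(0^+)=0$ and $\theta_k\to0$.

**Proposition 3.2** (*Explicit forms*).

1. *If $\kappa(\theta)=\theta^\alpha$ with $0<\alpha\le1$, the pair is regular if and only if $\displaystyle\int_0^1\omega(t)^{\frac{\alpha}{1+\alpha}}\frac{dt}t<+\infty$.*
2. *If $\omega(t)=t^\gamma$ with $0<\gamma<1$, the pair is regular if and only if $\displaystyle\int_0^{1/2}\frac{\kappa(\theta)\,d\theta}{\theta\log(1/\theta)}<+\infty$.*
3. *If $\kappa(0^+)>0$, the pair is regular if and only if $\omega$ is Lipschitz.*

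**Proof.** Claim 3 is immediate.

1. Let $\beta=\alpha/(1+\alpha)$. If the integral is finite, take $r_k=2^{-k}$ and $\theta_k=\omega(r_k)^{1/(1+\alpha)}$ for large $k$. Then $d_k\le3\,\omega(r_k)^\beta$, so (D) holds.

Conversely, the integral is finite if $\omega$ is Lipschitz, so assume (D), with $r_k\le1$. For $t\in[r_{k+1},r_k]$ put $\theta=\max\{\theta_k,t^{1/\alpha}\}$. Then $\theta t\ge t_k$ and $\theta t\ge t^{1/\beta}$. Hence
$$d_k+r_k\ge\theta^\alpha+\frac{r_k}{t}\,\frac{\omega(t^{1/\beta})}{\theta}\ge\Big(\frac{r_k}t\,\omega(t^{1/\beta})\Big)^\beta ,$$
the last step being the weighted inequality of the means. Therefore
$$\int_{r_{k+1}}^{r_k}\omega(t^{1/\beta})^\beta\,\frac{dt}t\le\frac{d_k+r_k}\beta .$$
Since $d_k\ge\omega(1)r_k$, the right-hand side is summable. A change of variable gives the claim.

2. By the integral test, for any $\rho\in\,]0,1[$ and $M>1$ the integral is finite if and only if $\sum_k\kappa(\rho^{M^k})<+\infty$. If it is finite, choose $c>0$ with $(1+2c)(1-\gamma)<1$, and take $r_k=2^{-(1+c)^k}$ and $\theta_k=r_k^c$. Then $t_k=r_k^{1+2c}$, and (D) holds.

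Conversely, assume (D) and let $M=1/(1-\gamma)$. For large $k$ we have $r_k<1$ and $r_kt_k^{\gamma-1}\le1$, so both $\theta_k$ and $r_{k+1}$ are at least $t_k\ge r_k^M$. Thus $\theta_k\ge\rho^{M^k}$ for some $\rho\in\,]0,1[$ and all large $k$. The claim follows. □

### 3.2. A Hardy type inequality

In this subsection $\kappa$ is constant on $[\frac12,+\infty]$, with value $\kappa_\infty$. For a compactly supported $u:\mathbb R\to\mathbb R$ of bounded variation, write $Du=u'\,ds+D^su$ for the Lebesgue decomposition of its derivative. Set
$$\mathcal E(u):=\int|u'|\,\kappa(|u'|)\,ds+\kappa_\infty|D^su|(\mathbb R)+\int\omega(|u|)\,ds .$$

**Proposition 3.3.** *Suppose that $(\kappa,\omega)$ is not regular. Then there is a measure $\nu=b(r)\,dr$ on $]0,1]$, with $0\le b(r)\le C/r$ and $\nu(]0,1])=+\infty$, such that for every $u$ as above and every $x\in\mathbb R$*
$$\int_0^1\min\big\{|u(x+r)-u(x-r)|,\,r\big\}\,d\nu(r)\le128\,\mathcal E(u). \tag{3.2}$$

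**Proof.** *Step 1: the measure.* For integers $0\le i<j$ let
$$d(i,j):=\inf_{0<\theta\le1}\Big(\kappa(\theta)+2^{-i}\,\frac{\omega(\theta2^{-j})}{\theta2^{-j}}\Big).$$
This is nondecreasing in $j$. It tends to $+\infty$ with $j$, because $\omega$ is not Lipschitz.

Call $\sum_l d(i_l,i_{l+1})$ the length of a chain $0=i_0<i_1<\cdots$. Let $\Pi(j)$ be the least length of a chain that ends at $j$, with $\Pi(0)=0$. A chain that passes beyond $j$ can be stopped at $j$ without increasing its length. So $\Pi$ is nondecreasing.

We claim that $\Pi$ is unbounded. Otherwise the finite chains of length at most $\sup\Pi$ form an infinite tree, in which every vertex has finitely many successors. König's lemma then gives an infinite chain of finite length, and (D) holds, a contradiction.

Put $\delta_i=\Pi(i+1)-\Pi(i)\ge0$. Then $\sum_i\delta_i=+\infty$, and
$$\delta_i+\dots+\delta_{j-1}\le d(i,j)\qquad(i<j). \tag{3.3}$$
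In particular $\delta_i\le\kappa(1)+2\omega(1)$. Define $b=2^{i+1}\delta_i$ on $]2^{-i-1},2^{-i}]$. Then $\nu$ is infinite and $b(r)\le C/r$.

*Step 2: for $0<t\le\rho\le1$,*
$$\nu\big(\{r\in[\rho,1]:\ b(r)>8\,\omega(t)/t\}\big)\le4\,\kappa(t/\rho). \tag{3.4}$$
Assume that the set is not empty. Let $j$ be the least integer with $2^{-j}<\rho$, and let $i<j$ be the least integer with $2^{i+1}\delta_i>8\omega(t)/t$. The left-hand side of (3.4) is at most $\Sigma:=\delta_i+\dots+\delta_{j-1}$.

Take $\theta=\min\{1,2^jt\}$. Since $2^{-j}\ge\rho/2\ge t/2$, we have $\theta\le2t/\rho$ and $\theta2^{-j}\ge t/2$. By (3.3),
$$\Sigma\le2\kappa(t/\rho)+2^{1-i}\,\frac{\omega(t)}t\le2\kappa(t/\rho)+\frac{\delta_i}2\le2\kappa(t/\rho)+\frac\Sigma2 .$$
This proves (3.4).

*Step 3: the inequality.* Let $w(r)=u(x+r)-u(x-r)$. We disregard the countably many $r$ for which $x\pm r$ is a jump point of $u$. For $t\in\{\frac12,\frac14,\dots\}$ put
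$$Z_t=\{r\in\,]0,1]:\ t<\min\{|w(r)|,r\}\le2t\}.$$
If $Z_t$ is not empty, let $\rho_t=\inf Z_t\ge t$. Splitting $Z_t$ according to whether $b\le8\omega(t)/t$, and using (3.4), we get
$$\int_{Z_t}\min\{|w|,r\}\,d\nu\le16\int_{Z_t}\omega(|w(r)|)\,dr+8t\,\kappa(t/\rho_t). \tag{3.5}$$
The first terms add up to at most $16\int\omega(|u|)\,ds$.

For the second terms, let $X$ be equal to $|u'|$ on the absolutely continuous part of $|Du|$, and to $+\infty$ on its singular part. Let $X^*$ be the decreasing rearrangement of $X$ with respect to the measure $|Du|$. The interval $[x-\rho_t,x+\rho_t]$ has $|Du|$-measure at least $t$. Its subset where $X<t/(4\rho_t)$ has $|Du|$-measure at most $t/2$. Hence $X^*\ge t/(4\rho_t)$ on $]0,t/2[$, and
$$t\,\kappa(t/\rho_t)\le16\int_{t/4}^{t/2}\kappa(X^*).$$
The intervals $]t/4,t/2[$ are disjoint, so
$$\sum_tt\,\kappa(t/\rho_t)\le16\int\kappa(X)\,d|Du|=16\Big(\int|u'|\kappa(|u'|)\,ds+\kappa_\infty|D^su|(\mathbb R)\Big).$$
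Summing (3.5) over $t$ gives (3.2). □

## 4. Regularity of the minimizers and of the DBR type subgradient

For a minimizer $y_*$, let $\Omega$ be the set of points of $[a,b]$ that have a relative neighborhood on which $y_*$ is Lipschitz. It is relatively open.

**Theorem 4.1** (*Regularity*). *Suppose that $\Lambda$ satisfies the Basic Assumptions and one of the Conditions (T), (Y), for a regular pair $(\kappa,\omega)$. Let $y_*$ be a minimizer.*

*(i) The set $\Omega$ has full measure. A point $s_0$ lies outside $\Omega$ if and only if $\frac1{|I|}\int_I|y_*'|\,ds\to+\infty$ as the interval $I\ni s_0$ shrinks to $s_0$.*

*(ii) Assume (D). Then $P(s,y_*(s),y_*'(s))$ in case (T), and $Q(s,y_*(s),y_*'(s))$ in case (Y), agrees a.e. on $\Omega$ with a continuous function. Locally in $\Omega$, its oscillation on intervals of length at most $r_k$ is $O\big(\sum_{j\ge k}d_j\big)$.*

*(iii) If (G$_p$) holds, then $y_*$ is Lipschitz on $[a,b]$.*

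*When $\omega$ is Lipschitz, (i) and (iii) hold without (T2) and (Y2).*

The theorem follows from a local estimate. Take $\mathcal K=y_*([a,b])$ in case (T), and let $\mathcal K$ be the closed unit neighborhood of this set in case (Y).

**Proposition 4.2.** *Under the assumptions of Theorem 4.1, for each $R\ge1$ there are $K,\delta>0$, depending only on $R,n,\kappa,\omega,\Theta$ and the constants in (A2) and (T) or (Y), with the following property. If $I\subseteq[a,b]$ is an interval with*
$$|I|\le\delta,\qquad\int_I|y_*'|\,ds\le R|I|, \tag{4.1}$$
*then $|y_*'|\le K$ a.e. on $I$. Under (D), the conclusion of Theorem 4.1(ii) holds on $I$.*

### 4.1. The variations

Put $K_0=8R$ and $B=2C_{2K_0}$. Let $m=1$ in case (T) and $m=n$ in case (Y). Choose $K\ge2K_0$ so large that
$$N:=K_0\inf_{t>K}\frac{\Theta(t)}t-C_{K_0}\ge(m+2)(B+2).$$
Let $S=\{s:|y_*'(s)|>K\}$. For $\xi\in\mathbb R^m$ we define, in case (T),
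$$G(s,\xi)=\Lambda\Big(s,y_*,\frac{y_*'}{1+\xi}\Big)(1+\xi),\qquad\xi_0=\frac{|y_*'|}{K_0}-1,\qquad\pi=P(s,y_*,y_*'),$$
and, in case (Y),
$$G(s,\xi)=\Lambda(s,y_*,y_*'+K_0\xi),\qquad\xi_0=-\frac{y_*'}{K_0},\qquad\pi=K_0\,Q(s,y_*,y_*').$$
The choice $\xi=\xi_0$ reduces the speed to $K_0$ in the first case, and to $0$ in the second. In both cases the assumptions give the following, for a.e. $s$.

(a) If $s\in S$, then $1\le|\xi_0|\le|y_*'|/K_0$ and $G(s,\xi_0)-G(s,0)\le-N|\xi_0|$.

(b) If $|y_*'(s)|\le K_0$, then $|\pi(s)|\le B$, and $G(s,\xi)\le B$ for $|\xi|\le\frac12$.

(c) If $s\notin S$ and $|\xi|\le\frac12$, then $G(s,\xi)-G(s,0)\le\pi(s)\cdot\xi+C_K|\xi|\,\kappa(|\xi|)$.

Let $I$ satisfy (4.1), with $\delta\le1/K_0$. For a subinterval $J\subseteq I$ put
$$\tau(J)=\int_{S\cap J}|\xi_0|\,ds .$$
By (a) and (4.1), $|S\cap J|\le\tau(J)$ and $\tau(I)\le|I|/8$.

**Lemma 4.3.** *Let $\xi\in L^1(J;\mathbb R^m)$ have integral zero, with $\xi=\xi_0$ on $S\cap J$ and $|\xi|\le\frac12$ on $J\setminus S$. Then*
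$$N\tau(J)\le\int_{J\setminus S}\big(G(s,\xi(s))-G(s,0)\big)\,ds+K_0C_{2K}\,|J|\,\omega(\|\xi\|_{L^1}). \tag{4.2}$$

**Proof.** Extend $\xi$ by zero and let $u(s)=\int_a^s\xi$. Then $u$ vanishes outside $J$, and $|u|\le\|\xi\|_{L^1}\le|I|\le1/K_0$.

In case (T), $\varphi=\mathrm{id}+u$ has derivative at least $\frac12$ and maps $J$ onto itself. So $y=y_*\circ\varphi^{-1}$ is admissible, and its energy on $J$ is
$$\int_J\Lambda\Big(\varphi(s),y_*,\frac{y_*'}{\varphi'}\Big)\varphi'\,ds .$$
In case (Y), the arc $y=y_*+K_0u$ is admissible and takes its values in $\mathcal K$.

In both cases $|y'|\le2K$ a.e. on $J$. By (T1), respectively (Y1), the energy of $y$ on $J$ is at most
$$\int_JG(s,\xi(s))\,ds+K_0C_{2K}|J|\,\omega(\|\xi\|_{L^1}).$$
By minimality this is at least $\int_JG(s,0)\,ds$. It remains to apply (a) on $S\cap J$. □

### 4.2. Proof of Proposition 4.2

The constants $A_1,A_2$ below depend only on the data listed in the proposition.

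*Step 1: the fast set is small.* Write $\tau=\tau(I)$ and $w=\int_{S\cap I}\xi_0$, so that $|w|\le\tau\le|I|/8$. By (4.1), the set of $s\in I$ with $|y_*'(s)|\le K_0$ has measure at least $\frac78|I|$. Choose a subset of it of measure $2|w|$.

Apply Lemma 4.3 with $\xi=-w/(2|w|)$ on this subset, and $\xi=0$ on the rest of $I\setminus S$. By (b),
$$N\tau\le2B\tau+K_0C_{2K}|I|\,\omega(2\tau),$$
and therefore
$$\tau(I)\le A_1|I|\,\omega(\tau(I)). \tag{4.3}$$
If $\omega$ is Lipschitz and $\delta$ is small, (4.3) gives $\tau(I)=0$, that is, $|y_*'|\le K$ a.e. on $I$. We have not used (T2) or (Y2). From now on we assume (D).

*Step 2: an exchange inequality.* A *median vector* of an interval $J$ is a vector $q$ such that, for each $i$, both $\{\pi_i\ge q_i\}$ and $\{\pi_i\le q_i\}$ fill at least half of $J$. Let $0<\eta\le\frac1{32}$, to be fixed below. Call $J\subseteq I$ *good* if $\tau(J)\le\eta|J|$ and all its median vectors satisfy $\max_i|q_i|\le B+1$.

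Let $J$ be good, with median vector $q$, and write $r=|J|$ and $\tau=\tau(J)$. Let $D\subseteq J\setminus S$ be measurable with $|D|\le r/4$. Let $\zeta\in\mathbb R^m$ have norm $\theta\le\eta$, and put $T=\tau+\theta|D|$. We claim that
$$2\tau+\int_D(q-\pi)\cdot\zeta\,ds\le A_2\big(\theta\kappa(\theta)|D|+T\kappa(T/r)+r\,\omega(T)\big), \tag{4.4}$$
with $A_2$ independent of $\eta$.

Let $w=\int_{S\cap J}\xi_0+|D|\zeta$, so that $|w|\le T\le2\eta r$. The sets
$$E_i=\{s\in J\setminus(S\cup D):\ w_i(\pi_i(s)-q_i)\ge0\}$$
have measure at least $r/8$. Define $\xi=\xi_0$ on $S\cap J$ and $\xi=\zeta$ on $D$. On the rest $J'$ of $J$ define
$$\xi_i=-\frac{w_i}{|E_i|}\,\mathbf 1_{E_i},\qquad i=1,\dots,m.$$
Then $\int_J\xi=0$. On $J'$ we have $|\xi|\le8T/r\le\frac12$, and
$$\int_{J'}|\xi|\le mT,\qquad\int_{J'}\pi\cdot\xi\le-q\cdot w\le|q|\tau-\int_Dq\cdot\zeta .$$
Lemma 4.3 and (c) give
$$(N-|q|)\tau+\int_D(q-\pi)\cdot\zeta\le C_K\theta\kappa(\theta)|D|+C_KmT\kappa(8T/r)+K_0C_{2K}\,r\,\omega((m+1)T).$$
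Since $N-|q|\ge2$, this proves (4.4).

Under (D) we have $\kappa(0^+)=0$, so we can fix $\eta$ with $A_2\kappa(\eta)\le1$. Then fix $k_0$ such that
$$\theta_k\le\eta\quad(k\ge k_0),\qquad21A_2\sum_{k\ge k_0}d_k\le1 .$$

*Step 3: passing to the next scale.* Let $J$ be good, with median vector $q$ and $r_{k+1}\le|J|\le r_k$, where $k\ge k_0$. With $D=\emptyset$, inequality (4.4) gives $\tau(J)\le A_2r_k\,\omega(\tau(J))$. If $\tau(J)>t_k$, it would follow that
$$1\le A_2r_k\,\frac{\omega(t_k)}{t_k}\le A_2d_k,$$
which is false. Hence
$$\tau(J)\le t_k=\theta_kr_{k+1}. \tag{4.5}$$

Next suppose that, for some $i$ and some choice of sign, $\pm(\pi_i-q_i)\ge\lambda$ on a set $D\subseteq J\setminus S$ of measure $r_{k+1}/4$. Use (4.4) with $\zeta=\mp\theta_ke_i$. By (4.5) we have $T\le2t_k$ and $T/|J|\le2\theta_k$. So
$$\frac{\lambda t_k}4\le A_2\Big(\frac{t_k}4\kappa(\theta_k)+4t_k\kappa(\theta_k)+2r_k\omega(t_k)\Big)\le5A_2t_kd_k ,$$
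that is, $\lambda\le20A_2d_k$. Consequently each of the sets
$$\{s\in J:\ \pm(\pi_i-q_i)>21A_2d_k\}$$
has measure less than $r_{k+1}/4+|S\cap J|<r_{k+1}/2$.

Thus every subinterval $\tilde J\subseteq J$ of length $r_{k+1}$ satisfies
$$\tau(\tilde J)\le\eta|\tilde J|,\qquad\max_i|\tilde q_i-q_i|\le21A_2d_k \tag{4.6}$$
for each of its median vectors $\tilde q$.

*Step 4: iteration.* Take $\delta\le\min\{r_{k_0},1/K_0\}$ with $A_1\omega(\delta)\le\eta$. By (4.3), $\tau(I)\le\eta|I|$. By (b), $|\pi|\le B$ on more than half of $I$. So $I$ is good, and its median vectors $q$ satisfy $\max_i|q_i|\le B$.

Let $r_{k+1}<|I|\le r_k$. By (4.6) and induction, every subinterval $J\subseteq I$ of length $r_j$, with $j>k$, is good. Moreover its median vectors differ from $q$ by at most $21A_2\sum_{l\ge k}d_l\le1$ in each coordinate.

In particular $|S\cap J|\le\eta|J|$ for all these intervals. By the Lebesgue density theorem, $|S\cap I|=0$. At a point of approximate continuity of $\pi$, the median vectors of intervals shrinking to that point converge to the value of $\pi$. Hence
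$$\max_i|\pi_i-q_i|\le21A_2\sum_{l\ge k}d_l\quad\text{a.e. on }I. \tag{4.7}$$

It follows that $\max_i|\pi_i|\le B+1$ a.e. on $I$, so all subintervals of $I$ are good. We may therefore start the iteration from any subinterval of length at most $r_j$, with $j\ge k$. The essential oscillation of $\pi$ on it is then $O(\sum_{l\ge j}d_l)$. In particular $\pi$ has a continuous representative on $I$. □

### 4.3. Proof of Theorem 4.1

If $s_0\in\Omega$, the averages of $|y_*'|$ on small intervals containing $s_0$ are bounded. Conversely, suppose that they do not tend to $+\infty$. Then for some $R\ge1$ there are arbitrarily short intervals containing $s_0$ on which the average is less than $R$. A slight enlargement of one of them is a relative neighborhood of $s_0$ that satisfies (4.1). By Proposition 4.2, $s_0\in\Omega$.

Every Lebesgue point of $|y_*'|$ is therefore in $\Omega$. This proves (i), and (ii) follows from the last claim of Proposition 4.2.

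To prove (iii), let $M\ge1$. The arc $s\mapsto y_*(s/M)$ is a minimizer on $[Ma,Mb]$ for
$$\Lambda_M(s,y,v)=M^{-p}\Lambda(s/M,y,Mv).$$
This Lagrangian satisfies the same assumptions with the same $\Theta(t)=t^p/c-c$ and $C_K=cK^p$. The functions $P$ and $Q$ are replaced by $M^{-p}P(s/M,y,Mv)$ and $M^{1-p}Q(s/M,y,Mv)$. So Proposition 4.2 with $R=1$ gives constants $K,\delta$ that do not depend on $M$.

Divide $[a,b]$ into finitely many intervals $I$ with $|I|+\int_I|y_*'|\le\delta$. For each of them take $M=\delta/|I|\ge1$. The rescaled interval has length $\delta$, and the rescaled arc has average speed at most $1$ on it. Hence $|y_*'|\le K\delta/|I|$ a.e. on $I$. □

**Remark 4.4.**

1. Let $\kappa(\theta)=\theta^\alpha$ and $\omega(t)=t^\gamma$, with $\alpha,\gamma\in\,]0,1]$. Take $r_k=2^{-k}$ and $\theta_k=r_k^{\gamma/(1+\alpha-\gamma)}$. Then (ii) says that $P$, or $Q$, is locally Hölder continuous along $y_*$ in $\Omega$, with exponent $\alpha\gamma/(1+\alpha-\gamma)$. This is $\gamma/(2-\gamma)$ for $\alpha=1$. For $\gamma=1$ it is $1$, as in the classical DBR condition.
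2. In case (Y) with (D), suppose also that $\Lambda$ is strictly convex in $v$ and that $Q=\nabla_v\Lambda$ is continuous. Then $y_*$ is of class $C^1$ on $\Omega$. Indeed, $y_*'$ is locally bounded there, and by (ii) all its essential cluster values at a point have the same image under the injective map $v\mapsto\nabla_v\Lambda$.

## 5. Occurrence of nowhere Lipschitz minimizers

**Theorem 5.1** (*Optimality*). *Suppose that $(\kappa,\omega)$ is not regular, and choose one of the Conditions (T), (Y). Then there are a Lagrangian $\Lambda$ on $[0,1]\times\mathbb R\times\mathbb R$ and end point data such that:*

1. *$\Lambda$ satisfies the Basic Assumptions, the chosen condition and (G$_2$);*
2. *$v^2\le\Lambda\le C(1+v^2)$, and $v\mapsto\Lambda(s,y,v)-v^2$ is convex;*
3. *the minimizer exists, is unique, and is Lipschitz on no subinterval of $[0,1]$.*

*If $\kappa(\theta)=\theta$, one can take $\Lambda=v^2+V(s,y)$, where $V$ is bounded and*
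$$|V(s,y)-V(s',y')|\le\omega(|s-s'|+|y-y'|).$$

We replace $\kappa$ by $\kappa(\min\{\cdot,\frac12\})$ and $\omega$ by $\omega(\min\{\cdot,1\})$. The new moduli are smaller, and the pair is still not regular. In this section $c$ and $C$ denote positive constants that depend only on $\kappa$ and $\omega$.

Let $\nu$ be the measure of Proposition 3.3, and let $(s_j)_{j\ge1}$ be dense in $[0,1]$. Define
$$W(s):=\sum_{j\ge1}2^{-j}\int_0^1\mathbf 1_{\{|s-s_j|<r\}}\,d\nu(r). \tag{5.1}$$
Each integral is at most $C\log(2/|s-s_j|)$, so $W\in L^2([0,1])$. Since $\nu$ is infinite, $W$ is essentially unbounded on every subinterval. We redefine $W$ to be $0$ on the null set where it is infinite.

### 5.1. The dependence on the velocity

Let $H(x)=\int_0^{|x|}\kappa$. Then $H$ is convex, and $\frac12|x|\kappa(|x|)\le H(x)\le|x|\kappa(|x|)$. Put
$$h(x)=H(x-1)+\kappa_\infty(x-1)+c_0,$$
where $c_0=\kappa_\infty/2-H(\frac12)$. The function $h$ is convex, vanishes for $x\le\frac12$, and satisfies $0\le h(x)\le Cx^2$. Its right derivative satisfies $|h'(x)-h'(x')|\le2\kappa(|x-x'|)$. Define
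$$f(x)=x^2+h(x),\qquad L_\lambda(v)=\lambda^2f(v/\lambda)\quad(\lambda\ge1).$$

Then $v^2\le L_\lambda(v)\le Cv^2$, and $L_\lambda(v)-v^2$ is convex. On $[-2K,2K]$ the term $\lambda h'(v/\lambda)$ vanishes unless $\lambda\le4K$. Since $\lambda\kappa(t/\lambda)$ is nondecreasing in $\lambda$, we obtain, uniformly in $\lambda$,
$$|L_\lambda'(v)|\le CK,\qquad|L_\lambda'(v)-L_\lambda'(v')|\le CK\,\kappa\big(|v-v'|/K\big)\qquad(|v|,|v'|\le2K).$$
Integrating these bounds, we see that $L_\lambda$ satisfies (Y2) with $Q=L_\lambda'$, and (T2) with $P=L_\lambda-vL_\lambda'$, both with $C_K=CK^2$. Adding a bounded function of $(s,y)$ preserves these properties.

With $c_1=2+\kappa_\infty$ we have the identity
$$f(1+x)=f(1)+c_1x+x^2+H(x). \tag{5.2}$$
We also need the function
$$\psi(\mu):=\mu f(1/\mu)-f(1),\qquad\mu>0 .$$
It is convex and bounded below by $-f(1)$. It is nonincreasing, because $f$ is convex and $f(0)=0$. By (5.2), with $c_2=c_1-f(1)\ge1$,
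$$\psi(\mu)=-c_2(\mu-1)+\frac{(\mu-1)^2}\mu+\mu H\Big(\frac{\mu-1}\mu\Big).$$
For $\mu\le2$ the last term is at least $\frac14H(\mu-1)$. For $\mu\ge2$ the middle term is at least $(\mu-1)/2\ge cH(\mu-1)$. Hence
$$\psi(\mu)\ge-c_2(\mu-1)+c\,|\mu-1|\,\kappa(|\mu-1|). \tag{5.3}$$

If the original modulus is $\kappa(\theta)=\theta$, we take instead $h=0$. Then $L_\lambda(v)=v^2$ and $\psi(\mu)=1/\mu-1$. This $\psi$ has the same properties, including (5.3) with $c_2=1$.

### 5.2. Proof of Theorem 5.1 in case (T)

For a small $\varepsilon>0$, to be fixed below, let
$$v_*(s)=\sqrt{1+\varepsilon W(s)},\qquad y_*(s)=\int_0^sv_*,\qquad Y=y_*(1).$$
Let $s_*:\mathbb R\to[0,1]$ be the inverse of $y_*$ on $[0,Y]$, extended by constants. It is $1$-Lipschitz. Define
$$\Lambda(s,y,v)=L_{v_*(s_*(y))}(v)+\omega(|s-s_*(y)|).$$
Claims 1 and 2 follow from Section 5.1. If $\kappa(\theta)=\theta$, this Lagrangian has the special form stated in the theorem, and it also satisfies (Y). The arc $y_*$ is Lipschitz on no interval. It remains to show that it is the unique minimizer with $y(0)=0$ and $y(1)=Y$.

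*Step 1: reduction to a change of time.* Let $y$ be absolutely continuous with these end points. Put
$$\bar y(t)=\min\Big\{Y,\max_{[0,t]}y\Big\},\qquad\sigma=s_*\circ\bar y,\qquad\varphi(s)=\min\sigma^{-1}(s).$$
The function $\sigma$ is absolutely continuous and nondecreasing, and maps $[0,1]$ onto itself. It sends null sets, and the set $\{\sigma'=0\}$, to null sets. Moreover $y=\bar y$ and $y'=\bar y'$ a.e. on $\{\sigma'>0\}$. Hence, for a.e. $s$,
$$\varphi'(s)=\frac1{\sigma'(\varphi(s))}\in\,]0,+\infty[,\qquad y(\varphi(s))=y_*(s),\qquad y'(\varphi(s))=\frac{v_*(s)}{\varphi'(s)}.$$

Extend $\varphi$ by the identity outside $[0,1]$. It remains nondecreasing, since $\varphi(0)=0$ and $\varphi(1)\le1$. Let $u=\varphi-\mathrm{id}$. This function has bounded variation and compact support, and $D^su\ge0$.

Since $\Lambda\ge0$, we may discard the set $\{\sigma'=0\}$ in $F(y)$ and change variables on the rest. Since $F(y_*)=f(1)\int_0^1v_*^2$, this gives
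$$F(y)-F(y_*)\ge\int_0^1\Big((1+\varepsilon W)\,\psi(\varphi')+\omega(|u|)\,\varphi'\Big)\,ds. \tag{5.4}$$

*Step 2: the terms without $W$.* As $Du(\mathbb R)=0$, we have $\int u'=-|D^su|(\mathbb R)$. By (5.3),
$$\int_0^1\psi(\varphi')\,ds\ge c_2|D^su|(\mathbb R)+c\int|u'|\kappa(|u'|)\,ds .$$
Where $\varphi'<\frac12$ we have $|u'|>\frac12$, so $\omega(|u|)\le C|u'|\kappa(|u'|)$ there. Elsewhere $\omega(|u|)\le2\omega(|u|)\varphi'$. Therefore
$$\int_0^1\big(\psi(\varphi')+\omega(|u|)\varphi'\big)\,ds\ge c\,\mathcal E(u). \tag{5.5}$$

*Step 3: the term with $W$.* Let $w_j(r)=u(s_j+r)-u(s_j-r)$. The average of $\varphi'$ on $[s_j-r,s_j+r]$ is at most $1+w_j(r)/(2r)$. By Jensen's inequality and the monotonicity of $\psi$,
$$\int_{s_j-r}^{s_j+r}\psi(\varphi')\,ds\ge2r\,\psi\Big(1+\frac{w_j(r)}{2r}\Big)\ge-C\min\{|w_j(r)|,r\}.$$
The last step uses (5.3) and $\psi\ge-f(1)$.

Note that $\psi(\varphi')=0$ outside $[0,1]$. Since $\psi$ is bounded below, we may apply Fubini's theorem in (5.1). Proposition 3.3 then yields
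$$\int_0^1W\psi(\varphi')\,ds\ge-C\,\mathcal E(u). \tag{5.6}$$

By (5.4)–(5.6), $F(y)-F(y_*)\ge(c-C\varepsilon)\,\mathcal E(u)$. Fix $\varepsilon<c/C$. Then $y_*$ is a minimizer. If $F(y)=F(y_*)$, then $u=0$ a.e., and so $y=y_*$. □

### 5.3. Proof of Theorem 5.1 in case (Y)

The case $\kappa(\theta)=\theta$ has already been covered, so we may use (5.2). This time let
$$v_*=1+\varepsilon W,\qquad y_*(s)=\int_0^sv_*,\qquad\Lambda(s,y,v)=L_{v_*(s)}(v)+\omega(|y-y_*(s)|).$$
Claims 1 and 2 again follow from Section 5.1, and $y_*$ is Lipschitz on no interval.

Let $y$ have the same end points as $y_*$, with $F(y)<+\infty$. Extend $u=y-y_*$ by zero. Then $u'\in L^2$ and $\int u'=0$. By (5.2),
$$F(y)-F(y_*)=\int_0^1\Big(c_1\varepsilon Wu'+|u'|^2+v_*^2H(u'/v_*)+\omega(|u|)\Big)\,ds .$$
Since $v_*\ge1$, we have $v_*^2H(u'/v_*)\ge\frac12|u'|\kappa(|u'|)$. So the last three terms contribute at least $\int|u'|^2+\frac12\mathcal E(u)$.

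With $w_j$ as before, (5.1) gives
$$\int_0^1Wu'\,ds=\sum_j2^{-j}\int_0^1w_j\,d\nu .$$
On the set where $|w_j(r)|\le r$ we use Proposition 3.3. On the remaining set we use $b(r)\le C/r$ and the classical Hardy inequality, as $w_j(0)=0$:
$$\int_{\{|w_j|>r\}}|w_j|\,d\nu\le C\int_0^1\frac{w_j(r)^2}{r^2}\,dr\le C\int|u'|^2\,ds .$$
Therefore
$$F(y)-F(y_*)\ge\Big(\frac12-C\varepsilon\Big)\Big(\mathcal E(u)+\int|u'|^2\,ds\Big).$$
For small $\varepsilon$ this is positive unless $y=y_*$. □

### 5.4. The characterization

The examples extend to any $n$: add $v_2^2+\dots+v_n^2$ to $\Lambda$, and prescribe zero end points for the new components. Theorems 4.1 and 5.1 thus give the following.

**Corollary 5.2.** *Fix $n\ge1$, moduli $\kappa,\omega$ with $\omega(0^+)=0$, and one of the Conditions (T), (Y). Consider the Lagrangians that satisfy this condition and the Basic Assumptions. The following are equivalent.*

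1. *The pair $(\kappa,\omega)$ is regular.*
2. *Every minimizer of every such Lagrangian is locally Lipschitz on an open set of full measure.*
3. *Every minimizer of every such Lagrangian is Lipschitz on some subinterval.*
4. *Every minimizer of every such Lagrangian that also satisfies (G$_2$) is Lipschitz on $[a,b]$.*

**Remark 5.3.** Take $\kappa\equiv1$ and $\omega(t)=t^\gamma$, with any $\gamma\in\,]0,1[$. The Lagrangian of Section 5.2 is real valued, convex in the velocity, and satisfies Condition (S$^+$) of [3]. Its DBR type subgradients along $y_*$ are at most $-v_*^2$, so they are essentially unbounded on every interval. Thus Hölder dependence on time, which is allowed in the results of [3,17] on the Lavrentiev phenomenon, cannot replace Condition (S) in the regularity theorems of [4,5].

**Remark 5.4.** We note three limits of the results. The Lagrangian is required to be finite on $[a,b]\times\Delta\times\mathcal V$. Regularity on the whole interval is proved only under (G$_p$), and we have not determined the threshold for nonstandard growth. Finally, except when $\kappa(\theta)=\theta$, the examples are only claimed to be Borel in the variable for which no modulus is prescribed.
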